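\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,lmodern}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[capitalise,nameinlink]{cleveref}
\setenumerate{label=\textup{(\roman*)}}
\numberwithin{equation}{section}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX\dual[2]{\langle}{\rangle}{#1,#2}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\dt{\,\mathrm{d}t}
\newcommand\ii{\mathrm{i}}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Sharp Baillon--Haddad inequalities for Taylor remainders of higher order}
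\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the Baillon--Haddad theorem to Taylor remainders of every even order $n$.
For $n \ge 4$, we also prove the sharp analogue of the inequality which bounds the increment of the derivative by the Bregman distance.
On every proper open and convex subset of a Hilbert space of dimension at least two, the optimal constant exceeds the one for the whole space by exactly the factor $(n-1)^2/(n(n-2))$.
Finally, we determine the optimal cocoercivity constant in the class of all Banach spaces, and we show that the Hilbert space constant characterizes Hilbert spaces whenever $n \ge 4$.
\end{abstract}

\noindent\textbf{Keywords:} Baillon--Haddad theorem, cocoercivity, higher-order convexity, Bernstein--Szeg\H{o} inequality

\noindent\textbf{MSC:} 26B25, 41A17, 46C15, 47H05

\section{Introduction}
\label{sec:intro}
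Let $f$ be a convex function with an $L$-Lipschitz derivative on a real Banach space.
By the Baillon--Haddad theorem \cite{BH}, the derivative is cocoercive, that is,
\begin{equation}
	\label{eq:classical1}
	\norm{f'(y)-f'(x)}^2 \le L \dual{f'(y)-f'(x)}{y-x}.
\end{equation}
This follows by symmetrizing the stronger inequality
\begin{equation}
	\label{eq:classical2}
	\norm{f'(y)-f'(x)}^2 \le 2L \bigl( f(y)-f(x)-\dual{f'(x)}{y-x} \bigr).
\end{equation}
If $f$ is only defined on an open and convex subset of a Hilbert space, then \eqref{eq:classical1} survives \cite{PV}, whereas \eqref{eq:classical2} may fail \cite{Drori}.
In \cite{WW}, the former result is deduced from a lemma on Taylor remainders, and the roles of the domain and of the norm are examined.

Both inequalities compare two Taylor remainders, and convexity itself prescribes the sign of a remainder.
We ask whether the theory of \cite{WW} has a counterpart for remainders of higher order, and how it then depends on the domain and on the norm.
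For $f \in C^{n-1}(O)$, $x,y \in O$ and $h := y-x$, we set
\begin{align*}
	R_f(x,y) &:= f(y) - \sum_{k=0}^{n-1} \frac{1}{k!} f^{(k)}(x)[h^k], \\
	G_f(x,y) &:= f'(y) - \sum_{k=1}^{n-1} \frac{1}{(k-1)!} f^{(k)}(x)[h^{k-1},\cdot\,],
\end{align*}
where $h^k$ stands for $k$ copies of $h$.
We call $f$ \emph{$n$-convex} if $R_f \ge 0$.
This is higher-order convexity in the sense of \cite{Popoviciu} along every line, and it is ordinary convexity for $n=2$.
For odd $n$, only polynomials of degree less than $n$ have this property, so we take $n$ even.
For $n$-convex $f$ with $L$-Lipschitz derivative $f^{(n-1)}$, we study the inequalities
\begin{align}
	\label{eq:coco}
	\norm{G_f(x,y)}^2 &\le \gamma \, \frac{L}{(n-1)!} \norm{h}^{n-2} \dual{G_f(x,y)}{h}, \\
	\label{eq:breg}
	\norm{G_f(x,y)}^2 &\le \kappa \, \frac{nL}{(n-1)!} \norm{h}^{n-2} R_f(x,y).
\end{align}
For $n=2$ and $\gamma=\kappa=1$, these are \eqref{eq:classical1} and \eqref{eq:classical2}.

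In \cref{sec:hilbert}, we obtain \eqref{eq:coco} with $\gamma=1$ on open and convex subsets of Hilbert spaces.
The main result is \cref{thm:main} in \cref{sec:remainder}.
It shows for $n \ge 4$ that the optimal factor in \eqref{eq:breg} is $\kappa=1$ on a whole Hilbert space and $\kappa=(n-1)^2/(n(n-2))$ on every other open and convex set, if the dimension is at least two.
The failure of \eqref{eq:classical2} on open sets corresponds to the pole of this expression at $n=2$.
As a consequence, we get a joint bound for $R_f$ and $G_f$ without any convexity assumption.
In \cref{sec:banach}, we compute the optimal $\gamma$ for the class of Banach spaces, which is less than $2.59$ for all $n$.
For each $n \ge 4$, the value $\gamma=1$ is admissible only in Hilbert spaces.

We are not aware of earlier work on \eqref{eq:coco} or \eqref{eq:breg} for general functions and $n \ge 4$.
For homogeneous polynomials of degree $n$ on a Hilbert space, both reduce to the Bernstein--Szeg\H{o} inequality, see \cite{CS}.
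Our proof of \eqref{eq:breg} uses the classical idea of comparing with a Chebyshev-type polynomial and counting signs.
The count is usually carried out on a circle, where a general remainder is not a trigonometric polynomial; we carry it out on suitable lines.
Related results for polynomials on normed spaces can be found in \cite{Harris} and \cite{BS}.

\section{The Baillon--Haddad theorem of order $n$ in Hilbert spaces}
\label{sec:hilbert}
Throughout, $n=2m$ is a positive even integer, $L>0$, and $O$ is a nonempty, open and convex subset of a real Banach space $X \ne \{0\}$.
Hilbert spaces are denoted by $H$ and identified with their duals.
Derivatives are taken in the sense of Fr\'echet, and $h$ abbreviates $y-x$.
The norm of a multilinear form is its supremum over tuples of unit vectors.
A symmetric $n$-linear form $A$ is called \emph{nonnegative} if $A[v^n] \ge 0$ for all $v$.
We will use the theorem of \cite{Banach}: every bounded symmetric $n$-linear form on $H$ satisfies
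\begin{equation}
	\label{eq:banach}
	\norm{A} = \sup\bigl\{ \abs{A[v^n]} : \norm{v} \le 1 \bigr\}.
\end{equation}

For smooth $f$, Taylor's formula reads
\begin{equation}
	\label{eq:taylor}
	\begin{aligned}
		R_f(x,y) &= \frac{1}{(n-1)!} \int_0^1 (1-t)^{n-1} f^{(n)}(x+th)[h^n] \dt, \\
		\dual{G_f(x,y)}{w} &= \frac{1}{(n-2)!} \int_0^1 (1-t)^{n-2} f^{(n)}(x+th)[h^{n-1},w] \dt.
	\end{aligned}
\end{equation}
Hence, an upper or lower bound $c\norm{h}^n$ for $n!\,R_f(x,y)$ holds on $O \times O$ if and only if the same bound holds for $f^{(n)}(z)[h^n]$ for all $z \in O$ and $h \in X$.
If $f(z)=A[z^n]/n!$ for a symmetric form $A$, then $f^{(n)}=A$ and
\begin{equation}
	\label{eq:poly}
	R_f(x,y) = \frac{A[h^n]}{n!}, \qquad G_f(x,y) = \frac{A[h^{n-1},\cdot\,]}{(n-1)!}.
\end{equation}

\begin{remark}[Reduction to smooth functions]
	\label{rem:smooth}
	Once the norms of forms are tested with fixed vectors, the estimates below involve only finitely many points and directions.
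	We may restrict $f$ to a finite-dimensional subspace containing them and convolve with a standard mollifier.
	The remainder of the mollified function is an average of the values $R_f(x-z,y-z)$, and similarly for $f^{(n-1)}$.
	Thus, the bounds on $R_f$ just described and the Lipschitz constant of $f^{(n-1)}$ are inherited on the inner parallel sets of the domain.
	The mollified functions converge in $C^{n-1}$ on compact sets.
	It therefore suffices to prove such estimates for smooth functions in finite dimensions.
\end{remark}

The first lemma is the analogue of \cite[Lemma~2.1]{WW}.
It is a converse of Taylor's theorem, cf.\ \cite{Johanis}, in which \eqref{eq:banach} prevents a loss in the constant.
\begin{lemma}
	\label{lem:lipschitz}
	For $O \subset H$ and $f \in C^{n-1}(O)$, the following are equivalent.
	\begin{enumerate}
		\item $f^{(n-1)}$ is $L$-Lipschitz.
		\item $\norm{G_f(x,y)} \le L\norm{h}^{n-1}/(n-1)!$ for all $x,y \in O$.
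		\item $\abs{R_f(x,y)} \le L\norm{h}^n/n!$ for all $x,y \in O$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	The implication ``(i)$\Rightarrow$(ii)'' follows from \cref{rem:smooth} and \eqref{eq:taylor}.
	For ``(ii)$\Rightarrow$(iii)'', we integrate
	\begin{equation}
		\label{eq:radial}
		\frac{\mathrm d}{\mathrm dt} R_f(x,x+th) = \dual{G_f(x,x+th)}{h}.
	\end{equation}
	For ``(iii)$\Rightarrow$(i)'', we may assume that $f$ is smooth.
	Then $\abs{f^{(n)}(z)[v^n]} \le L\norm{v}^n$, and \eqref{eq:banach} gives $\norm{f^{(n)}(z)} \le L$ on the convex set $O$.
\end{proof}

Since $n$ is even, the function $q := \norm{\cdot}^n/n!$ is a homogeneous polynomial on $H$.
By \eqref{eq:poly},
\begin{equation}
	\label{eq:q}
	R_q(x,y) = \frac{\norm{h}^n}{n!}, \qquad G_q(x,y) = \frac{\norm{h}^{n-2}\,h}{(n-1)!}.
\end{equation}
With $q$ in place of $\frac12\norm{\cdot}^2$, the argument of \cite{BC} and \cite[Theorem~2.5]{WW} carries over.

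\begin{theorem}[Baillon--Haddad theorem of order $n$]
	\label{thm:bh}
	For $O \subset H$ and an $n$-convex function $f \in C^{n-1}(O)$, the following are equivalent.
	\begin{enumerate}
		\item $f^{(n-1)}$ is $L$-Lipschitz.
		\item $Lq-f$ is $n$-convex.
		\item Inequality \eqref{eq:coco} holds with $\gamma=1$ for all $x,y \in O$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	Due to $R_f \ge 0$ and \cref{lem:lipschitz}, both (i) and (ii) are equivalent to $0 \le R_f \le LR_q$.
	For $g := 2f/L-q$, this means $\abs{R_g} \le R_q$.
	By \cref{lem:lipschitz} and \eqref{eq:q}, the latter is equivalent to $\norm{2G_f/L-G_q} \le \norm{G_q}$.
	Squaring gives $\norm{G_f}^2 \le L\dual{G_f}{G_q}$, which is (iii).
\end{proof}

In particular, \eqref{eq:poly} shows that each nonnegative form $A$ on $H$ satisfies
\begin{equation}
	\label{eq:forms}
	A[h^{n-1},w]^2 \le \norm{A} \, A[h^n] \qquad \text{if } \norm{h}=\norm{w}=1.
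\end{equation}

\section{The lower bound for the remainder in Hilbert spaces}
\label{sec:remainder}
The usual proof of \eqref{eq:classical2} evaluates the remainder at one auxiliary point, which is obtained by a gradient step.
For order $n$, we use $n$ lines through $y$, with $n-1$ auxiliary points on each of them.
We identify $\R^2$ with $\C$.

\begin{lemma}
	\label{lem:comparison}
	Let $n \ge 4$ and $D := \{ z \in \C : \abs{z} \le 1/\sin(\pi/n) \}$.
	Suppose that $\Phi$ is real-valued and smooth in a neighborhood of $D$, that $\Phi^{(k)}(0)=0$ for $0 \le k<n$, and that
	\begin{equation}
		\label{eq:Phi}
		0 \le \Phi^{(n)}(z)[v^n] \le n! \qquad \forall z \in D,\ \abs{v}=1.
	\end{equation}
	Then $\abs{\nabla\Phi(1)}^2 \le n^2\Phi(1)$.
\end{lemma}
\begin{proof}
	Replacing $\Phi$ by $(1-2\eta)\Phi+\eta\abs{\cdot}^n$ and letting $\eta \searrow 0$ at the end, we may assume that both inequalities in \eqref{eq:Phi} are strict.
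	By \eqref{eq:taylor}, we have $0<\Phi(z)<\abs{z}^n$ on $D \setminus \{0\}$ and $\re\nabla\Phi(1) > 0$.
	After a reflection at the real axis, we can write $\nabla\Phi(1)=\rho e^{\ii\psi}$ with $\rho>0$ and $\psi \in [0,\pi/2]$.

	We choose $\alpha \in (0,\pi/n)$ with $\cos^2(m\alpha)=\Phi(1)$ and define
	\begin{equation*}
		P(z) := \bigl(\re(e^{-\ii m\alpha}z^m)\bigr)^2,
		\qquad
		v_k := e^{\ii(\alpha+k\pi/n)}, \quad k \in \mathbb{Z}.
	\end{equation*}
	The polynomial $P$ is homogeneous of degree $n$, with $P(1)=\Phi(1)$ and $\nabla P(1)=n\cos(m\alpha)e^{\ii m\alpha}$.
	Moreover, $P(v_k)$ is $1$ for even $k$ and $0$ for odd $k$.
	Hence, $\Psi := P-\Phi$ satisfies $\Psi(1)=0$ and
	\begin{equation}
		\label{eq:signs}
		(-1)^k\Psi(tv_k)>0,
		\qquad
		(-1)^k\Psi^{(n)}(z)[v_k^n]>0
	\end{equation}
	for all $k$, all $z \in D$ and all $t>0$ with $tv_k \in D$.

	We claim that $\dual{\nabla\Psi(1)}{v_l}>0$ for $l=0,\ldots,n-1$.
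	We fix $l$ and set $\beta := \alpha+l\pi/n \in (0,\pi)$.
	As $s$ runs through $\R$, the argument of $1+sv_l$ increases from $\beta-\pi$ to $\beta$, and it vanishes at $s=0$.
	Thus, for each $k \in K := \{l-n+1,\ldots,l-1\}$, there are $s_k \ne 0$ and $t_k>0$ with $1+s_kv_l=t_kv_k$.
	The $s_k$ increase with $k$, and $s_k>0$ holds exactly for the $l$ indices $k \ge 0$.
	The law of sines gives $t_k=\sin\beta/\sin((l-k)\pi/n)$, so all these points belong to $D$.

	Let $d(s) := \Psi(1+sv_l)$.
	Since $d(0)=0$, the divided difference of $d$ at the $n+1$ nodes $0$, $0$ and $s_k$, $k \in K$, equals
	\begin{equation}
		\label{eq:divided}
		\frac{d'(0)}{\prod_{k \in K}(-s_k)}
		+ \sum_{k \in K} \frac{d(s_k)}{s_k^2 \prod_{j \in K \setminus \{k\}}(s_k-s_j)}.
	\end{equation}
	It also equals $d^{(n)}(\xi)/n!$ for some $\xi$ between the extreme nodes, and so it has the sign $(-1)^l$ by \eqref{eq:signs}.
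	In the sum, $d(s_k)$ has the sign $(-1)^k$ and the denominator has the sign $(-1)^{l-1-k}$.
	Hence, every summand has the sign $(-1)^{l-1}$, and the first term in \eqref{eq:divided} must have the sign $(-1)^l$.
	Its denominator has this sign as well.
	This shows $d'(0)>0$, as claimed.

	By taking nonnegative combinations of neighboring $v_l$, we obtain
	\begin{equation}
		\label{eq:cone}
		\rho\cos(\theta-\psi) \le n\cos(m\alpha)\cos(\theta-m\alpha)
		\qquad \forall \theta \in [\alpha,\alpha+\pi-\pi/n].
	\end{equation}
	This interval contains $[\alpha,\pi/2]$.
	If $\psi \ge \alpha$, we insert $\theta=\psi$ and get $\rho \le n\cos(m\alpha)$.
	If $\psi<\alpha$, we insert $\theta=\alpha$.
	Since $m \ge 2$, we have $\alpha \le (m-1)\alpha<\pi/2$, and therefore
	\begin{equation*}
		\rho\cos\alpha \le \rho\cos(\alpha-\psi) \le n\cos(m\alpha)\cos((m-1)\alpha) \le n\cos(m\alpha)\cos\alpha.
	\end{equation*}
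	In both cases, $\rho^2 \le n^2\cos^2(m\alpha)=n^2\Phi(1)$.
\end{proof}

Near the boundary of $O$, the auxiliary points are not available.
The next lemma exploits this on a half-plane.
We write $e_1,e_2$ for the standard basis of $\R^2$.

\begin{lemma}
	\label{lem:halfplane}
	Let $b \colon \R \to \R$ be smooth, bounded and nondecreasing, and let $\eta>0$.
	There are $\varepsilon>0$ and $f \in C^\infty(\R^2)$ such that
	\begin{equation*}
		0 \le f^{(n)}(s,r)[v^n] \le (1+2\eta)\abs{v}^n
		\qquad \forall s \in \R,\ r \ge 0,\ v \in \R^2
	\end{equation*}
	and
	\begin{equation*}
		f^{(n)}(s,0)[e_1^n] = \varepsilon^2b(s)^2,
		\qquad
		f^{(n)}(s,0)[e_1^{n-1},e_2] = \varepsilon b(s)
		\qquad \forall s \in \R.
	\end{equation*}
\end{lemma}
\begin{proof}
	For $v=v_1+\ii v_2$, let $P(v) := (\im v^m)^2+\eta v_2^2\abs{v}^{n-2}$, where $v^m$ is the complex power.
	We choose $B$ and $C$ with $B^{(n)}=b$ and $C^{(n)}=b^2$, and we set
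	\begin{equation*}
		f(s,r) := \frac{P(s+\ii r)}{n!} + \frac\varepsilon2\bigl(B(s+r)-B(s-r)\bigr) + \varepsilon^2C(s).
	\end{equation*}
	With $b_\pm := b(s \pm r)$, we have
	\begin{equation}
		\label{eq:fn}
		f^{(n)}(s,r)[v^n] = P(v) + \frac\varepsilon2\bigl(b_+(v_1+v_2)^n-b_-(v_1-v_2)^n\bigr) + \varepsilon^2b(s)^2v_1^n.
	\end{equation}
	Note that $P(1+\ii\sigma)=(m^2+\eta)\sigma^2+\mathcal O(\sigma^4)$.
	The two identities follow by inserting $r=0$ and $v=(1,\sigma)$ and comparing the terms of order zero and one in $\sigma$.
	The upper bound holds for small $\varepsilon$, since $P \le (1+\eta)\abs{\cdot}^n$ and $b$ is bounded.

	For the lower bound, we fix $\sigma_0 \in (0,1]$ such that $P(1+\ii\sigma) \ge (m^2+\eta/2)\sigma^2$ for $\abs{\sigma} \le \sigma_0$.
	On the unit vectors with $\abs{v_2} \ge \sigma_0\abs{v_1}$, the polynomial $P$ has a positive minimum, so \eqref{eq:fn} is positive for small $\varepsilon$.
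	It remains to consider $v=(1,\sigma)$ with $\abs{\sigma} \le \sigma_0$.
	Let $\mu := (b_++b_-)/2$ and $\omega := (b_+-b_-)/2$.
	For $r \ge 0$, the monotonicity of $b$ gives $\abs{b(s)-\mu} \le \omega$.
	The middle term in \eqref{eq:fn} is $\varepsilon(\omega+n\mu\sigma+\mathcal O(\sigma^2))$, uniformly in $(s,r)$.
	Using $n=2m$, we find for small $\varepsilon$ that
	\begin{align*}
		f^{(n)}(s,r)[v^n]
		&\ge m^2\sigma^2+2m\varepsilon\mu\sigma+\varepsilon\omega+\varepsilon^2b(s)^2 \\
		&\ge \varepsilon\omega+\varepsilon^2\bigl(b(s)^2-\mu^2\bigr)
		\ge \varepsilon\omega\bigl(1-2\varepsilon\norm{b}_\infty\bigr) \ge 0.
		\qedhere
	\end{align*}
\end{proof}

We denote by $\kappa_n(O)$ the smallest $\kappa$ such that \eqref{eq:breg} holds for all $x,y \in O$, all $L>0$ and all $n$-convex $f \in C^{n-1}(O)$ with $L$-Lipschitz derivative $f^{(n-1)}$.

\begin{theorem}
	\label{thm:main}
	Let $n \ge 4$ be even, $\dim H \ge 2$, and let $O \subset H$ be nonempty, open and convex.
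	Then
	\begin{equation*}
		\kappa_n(O) =
		\begin{cases}
			1 & \text{if } O=H, \\[1mm]
			\dfrac{(n-1)^2}{n(n-2)} & \text{if } O \ne H.
		\end{cases}
	\end{equation*}
	Moreover, \eqref{eq:breg} holds with $\kappa=1$ whenever $O$ contains the closed ball with center $x$ and radius $\norm{y-x}/\sin(\pi/n)$.
\end{theorem}
\begin{proof}
	We begin with the last assertion and assume $x \ne y$.
	Let $J \colon \C \to H$ be a real-linear isometry with $J1=h/\norm{h}$ whose range contains $G_f(x,y)$.
	As in \cref{rem:smooth}, we may assume that $f$ is smooth on the part of the plane $x+J\C$ which is near the compact disc $x+\norm{h}JD$.
	\Cref{lem:comparison} applies to
	\begin{equation*}
		\Phi(z) := \frac{n!}{L\norm{h}^n} R_f\bigl(x,x+\norm{h}Jz\bigr)
	\end{equation*}
	and gives \eqref{eq:breg} with $\kappa=1$.
	For $f=Lq$, equality holds by \eqref{eq:q}.
	Thus, $\kappa_n(H)=1$.

	Next, we prove the upper bound for an arbitrary set $O$.
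	By scaling and \cref{rem:smooth}, we may assume that $L=\norm{h}=1$ and that $f$ is smooth.
	We set $a(t) := f^{(n)}(x+th)[h^n] \ge 0$.
	For each unit vector $w$, \eqref{eq:taylor}, \eqref{eq:forms} and the Cauchy--Schwarz inequality yield
	\begin{equation}
		\label{eq:cs}
		\begin{aligned}
			\dual{G_f(x,y)}{w}^2
			&\le \frac{1}{((n-2)!)^2} \Bigl( \int_0^1 (1-t)^{n-2}\sqrt{a(t)} \dt \Bigr)^2 \\
			&\le \frac{1}{((n-2)!)^2} \int_0^1 (1-t)^{n-3} \dt \int_0^1 (1-t)^{n-1}a(t) \dt \\
			&= \frac{(n-1)^2}{n(n-2)} \cdot \frac{n}{(n-1)!} R_f(x,y).
		\end{aligned}
	\end{equation}

	Finally, let $O \ne H$ and $\kappa := \kappa_n(O)$.
	We first locate a segment in $O$ which is close, relative to its length, to a hyperplane not meeting $O$.
	Let $x_0 \in O$, $d := \operatorname{dist}(x_0,H \setminus O)$ and $\delta \in (0,1)$.
	We choose $p \notin O$ with $\norm{p-x_0} \le (1+\delta)d$.
	By separation, there is a unit vector $\nu$ with $\dual{z-p}{\nu}>0$ for all $z \in O$.
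	We take a unit vector $e$ orthogonal to $\nu$ and set
	\begin{equation*}
		\ell := \sqrt\delta\,d, \qquad x := x_0-(1-\delta)d\,\nu, \qquad y := x+\ell e.
	\end{equation*}
	Due to $(1-\delta)^2+\delta<1$, we have $x,y \in O$.
	Further, $\tau := \dual{x-p}{\nu}/\ell$ lies in $(0,2\sqrt\delta]$.

	Now, let $b$, $\eta$ and $f$ be as in \cref{lem:halfplane}, and define
	\begin{equation*}
		F(z) := \ell^n f\bigl( \dual{z-x}{e}/\ell, \dual{z-p}{\nu}/\ell \bigr).
	\end{equation*}
	On $O$, this function is $n$-convex, and $F^{(n-1)}$ is $(1+2\eta)$-Lipschitz by \cref{lem:lipschitz}.
	Inequality \eqref{eq:breg} for $F$ at $(x,y)$ implies
	\begin{equation*}
		\dual[\big]{G_f((0,\tau),(1,\tau))}{e_2}^2 \le \kappa \, \frac{n(1+2\eta)}{(n-1)!} R_f((0,\tau),(1,\tau)).
	\end{equation*}
	We let $\delta \searrow 0$, evaluate both sides by \eqref{eq:taylor} and cancel $\varepsilon^2$.
	Then $\eta \searrow 0$ gives
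	\begin{equation}
		\label{eq:test}
		\Bigl( \int_0^1 (1-t)^{n-2}b(t) \dt \Bigr)^2 \le \kappa \, \frac{n}{(n-1)^2} \int_0^1 (1-t)^{n-1}b(t)^2 \dt.
	\end{equation}
	For $\lambda>0$, we can choose $b$ such that $b(t)=1/(1+\lambda-t)$ on $[0,1]$.
	As $\lambda \searrow 0$, both integrals converge to $1/(n-2)$.
	Hence, $\kappa \ge (n-1)^2/(n(n-2))$.
\end{proof}

\begin{remark}\leavevmode
	\begin{enumerate}
		\item
			For $n=4$, the loss on a proper subset is the factor $9/8$.
			For $n=2$, the integral of $(1-t)^{n-3}$ in \eqref{eq:cs} diverges.
			The derivation of \eqref{eq:test} is still valid in this case, and the same choice of $b$ gives $\log(1+1/\lambda) \le 2\kappa$ for all $\lambda>0$.
			In particular, we recover the failure of \eqref{eq:classical2} found in \cite{Drori}.
			The last assertion of \cref{thm:main} is the counterpart of \cite[Theorem~3.1]{Drori}.
		\item
			For $O=H$, inequality \eqref{eq:breg} with $\kappa=1$ can be added to the equivalent conditions in \cref{thm:bh}.
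			Indeed, together with \eqref{eq:radial} it shows that $r(t) := R_f(x,x+th) \ge 0$ satisfies
			$r'(t) \le (nL/(n-1)!)^{1/2}\norm{h}^m t^{m-1}\sqrt{r(t)}$.
			Integrating the derivative of $\sqrt{r+\eta}$ and letting $\eta \searrow 0$, we get $r(1) \le L\norm{h}^n/n!$.
	\end{enumerate}
\end{remark}

By adding a multiple of $q$, the assumption of $n$-convexity can be removed.
\begin{corollary}
	\label{cor:wells}
	Let $n \ge 4$ be even, and let $f \in C^{n-1}(H)$ have an $L$-Lipschitz derivative $f^{(n-1)}$.
	For $x \ne y$, we set
	\begin{equation*}
		e := \frac{h}{\norm{h}}, \qquad
		r := \frac{n!\,R_f(x,y)}{L\norm{h}^n}, \qquad
		g := \frac{(n-1)!\,G_f(x,y)}{L\norm{h}^{n-1}}.
	\end{equation*}
	Then $\abs{r-\dual{g}{e}} \le \frac12\bigl(1-\norm{g}^2\bigr)$.
\end{corollary}
\begin{proof}
	We may assume $\dim H \ge 2$ by adding a variable on which $f$ does not depend.
	By \cref{lem:lipschitz}, the functions $Lq \pm f$ are $n$-convex and their derivatives of order $n-1$ are $2L$-Lipschitz.
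	\Cref{thm:main} and \eqref{eq:q} give $\norm{e \pm g}^2 \le 2(1 \pm r)$.
	Expanding the squares yields the claim.
\end{proof}

For $n=2$, this inequality is the two-point condition of \cite{Wells}.
It contains the separate estimates $\abs{r} \le 1$ and $\norm{g} \le 1$, which are standard in the analysis of tensor methods, see \cite{Nesterov}.

\section{Higher-order convex functions on open subsets of Banach spaces}
\label{sec:banach}
We now turn to the dependence of \eqref{eq:coco} on the norm.
Let $\gamma_n(X)$ be the smallest $\gamma$ such that \eqref{eq:coco} holds for all open and convex sets $O \subset X$, all $x,y \in O$, all $L>0$ and all $n$-convex $f \in C^{n-1}(O)$ with $L$-Lipschitz derivative $f^{(n-1)}$.
The relevant constant is
\begin{equation*}
	\Gamma_n := \frac{1}{2(n-1)\bigl(2^{1/(n-1)}-1\bigr)-1}.
\end{equation*}
We have $\Gamma_2=1$ and $\Gamma_4=1.787\ldots$, and $\Gamma_n$ increases to $1/(2\log2-1)=2.588\ldots$.

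The following substitute for \eqref{eq:forms} is obtained by majorizing a polynomial along a line, as in \cite{Harris}.
\begin{lemma}
	\label{lem:banach_forms}
	Let $A$ be a nonnegative form on $X$ with $\norm{A} \le 1$.
	Then $A[h^{n-1},w]^2 \le \Gamma_nA[h^n]$ for all unit vectors $h,w \in X$.
\end{lemma}
\begin{proof}
	Changing the sign of $w$, we may assume $A[h^{n-1},w]=-a$ with $a \in (0,1]$; the case $a=0$ is trivial.
	For $t \ge 0$, the binomial formula gives
	\begin{equation*}
		0 \le A[(h+tw)^n] \le A[h^n]-nat+(1+t)^n-1-nt.
	\end{equation*}
	The choice $1+t=(1+a)^{1/(n-1)}$ results in
	\begin{equation*}
		A[h^n] \ge \varphi(a) := (n-1)(1+a)^{n/(n-1)}-n(1+a)+1.
	\end{equation*}
	We have $\varphi(0)=\varphi'(0)=0$, and $\varphi''$ is nonincreasing.
	Therefore, $\varphi(a)/a^2=\int_0^1(1-t)\varphi''(ta)\dt$ is nonincreasing, and $\varphi(a) \ge \varphi(1)a^2=a^2/\Gamma_n$.
\end{proof}

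\begin{example}
	\label{ex:l1}
	Let $X=(\R^2,\norm{\cdot}_1)$, which is isometric to the space $(\R^2,\norm{\cdot}_\infty)$ used for the examples in \cite{WW}.
	We define a symmetric form by
	\begin{equation*}
		A[e_1^n] := 1/\Gamma_n, \qquad A[e_1^{n-1},e_2] := -1, \qquad A[e_1^{n-k},e_2^k] := 1 \quad (2 \le k \le n).
	\end{equation*}
	The norm of a form on $X$ is attained at basis vectors, hence $\norm{A}=1$.
	The function
	\begin{equation*}
		t \mapsto A[(e_1+te_2)^n] = (1+t)^n-2nt-1+1/\Gamma_n
	\end{equation*}
	is convex, and its minimal value $0$ is attained at $t=2^{1/(n-1)}-1$.
	Thus, $A$ is nonnegative.
	By \eqref{eq:poly}, the function $f(z) := A[z^n]/n!$ satisfies \eqref{eq:coco} at $x=0$, $y=e_1$ with $L=1$ only if $\gamma \ge \Gamma_n$.
\end{example}

For $n \ge 4$, a loss occurs for every non-Euclidean norm on the plane.
\begin{lemma}
	\label{lem:plane}
	Let $n \ge 4$, and let $Y$ be a two-dimensional normed space whose norm is not induced by an inner product.
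	Then there are a nonnegative form $A$ on $Y$ and unit vectors $h,w \in Y$ with $A[h^{n-1},w]^2>\norm{A}\,A[h^n]$.
\end{lemma}
\begin{proof}
	For a homogeneous polynomial $S$ of degree $m$, let $\hat S$ be the associated symmetric $m$-linear form, and let $A_S$ be the symmetric $n$-linear form associated with $S^2$.
	Then $A_S$ is nonnegative, $A_S[h^n]=S(h)^2$, and differentiation gives $A_S[h^{n-1},w]=S(h)\hat S[h^{m-1},w]$.
	It suffices to find $S$ and unit vectors $h,w$ with
	\begin{equation}
		\label{eq:goal}
		\norm{A_S}<\hat S[h^{m-1},w]^2,
	\end{equation}
	since $S(h) \ne 0$ can then be achieved by a small perturbation of $S$.

	We identify $Y$ with $\C$ such that the unit disc is the centered ellipse of minimal area containing the unit ball of $Y$.
	The points of the unit circle which lie in this ball are called contact points.
	They form a closed symmetric set, which spans $Y$ by minimality and is not the whole circle by assumption.
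	After a rotation, $h := 1$ and $w := e^{\ii\theta}$ are contact points, where $0<\theta<\pi$, and no contact point has its argument in $(0,\theta)$.

	Let $S(z) := \re(e^{-\ii\theta}z^m)$, so that $\hat S[h^{m-1},w]=1$.
	From $2S(z)^2=\abs{z}^n+\re(e^{-2\ii\theta}z^n)$, we get
	\begin{equation*}
		2A_S[z_1,\ldots,z_n] = I[z_1,\ldots,z_n]+\re(e^{-2\ii\theta}z_1\cdots z_n).
	\end{equation*}
	Here, $I$ is the average, over all partitions of $\{1,\ldots,n\}$ into pairs $\{i,j\}$, of the products of the Euclidean inner products $\dual{z_i}{z_j}$.
	For $z_1,\ldots,z_n$ in the unit ball of $Y$, it follows that $\abs{A_S[z_1,\ldots,z_n]} \le 1$.
	Equality forces $\abs{\dual{z_i}{z_j}}=1$ for all $i \ne j$.
	Then all $z_i$ agree up to sign with one contact point at which $S^2=1$.
	The points of the unit circle with $S^2=1$ are $\pm x_k$, where
	\begin{equation*}
		x_k := e^{\ii(\theta+k\pi)/m}, \qquad k=0,\ldots,m-1.
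	\end{equation*}
	Since $m \ge 2$, the point $x_0$ is not a contact point.
	Thus, equality is only possible at tuples $(\pm x_k,\ldots,\pm x_k)$ with $1 \le k \le m-1$.

	Next, we construct a homogeneous polynomial $T$ of degree $m$ with
	\begin{equation*}
		T(x_k)=-S(x_k) \quad (1 \le k \le m-1), \qquad \hat T[h^{m-1},w]=0.
	\end{equation*}
	The first conditions can be met by interpolation, since no two of the $x_k$ are parallel.
	Let $U$ be a product of $m-1$ nonzero linear forms vanishing at $x_1,\ldots,x_{m-1}$, respectively.
	No $x_k$ is real, hence $U(h) \ne 0$.
	The polynomial $V(z) := U(z)\im z$ vanishes at $x_1,\ldots,x_{m-1}$ and satisfies $\hat V[h^{m-1},w]=U(h)\sin(\theta)/m \ne 0$.
	Adding a multiple of $V$, we meet the last condition, too.

	We have $A_{S+\varepsilon T}=A_S+\varepsilon B+\mathcal O(\varepsilon^2)$, where $B$ is the form associated with $2ST$.
	At every tuple in the unit ball of $Y$ with $\abs{A_S}=1$, the product of the values of $A_S$ and $B$ is $2S(x_k)T(x_k)=-2$.
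	By compactness, this product is at most $-1$ near these tuples, and $\abs{A_S}$ is bounded away from $1$ elsewhere.
	Hence, $\norm{A_{S+\varepsilon T}}<1$ for small $\varepsilon>0$, and $S+\varepsilon T$ satisfies \eqref{eq:goal}.
\end{proof}

\begin{theorem}
	\label{thm:banach}
	For every Banach space $X \ne \{0\}$ and every even $n$, the following hold.
	\begin{enumerate}[label=\textup{(\alph*)}]
		\item
			We have $1 \le \gamma_n(X) \le \Gamma_n$, and the upper bound is attained for $X=(\R^2,\norm{\cdot}_1)$.
		\item
			If $n \ge 4$, then $\gamma_n(X)=1$ if and only if the norm of $X$ is induced by an inner product.
		\item
			If $n \ge 4$, then $\kappa_n(O) \le \Gamma_n(n-1)^2/(n(n-2))$ for all open and convex $O \subset X$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	For the upper bound in (a), we may assume that $L=\norm{h}=1$ and that $f$ is smooth, see \cref{rem:smooth}.
	The average
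	\begin{equation*}
		A := (n-1)\int_0^1(1-t)^{n-2}f^{(n)}(x+th)\dt
	\end{equation*}
	is a nonnegative form with $\norm{A} \le 1$, and $(n-1)!\,G_f(x,y)=A[h^{n-1},\cdot\,]$ by \eqref{eq:taylor}.
	Thus, \cref{lem:banach_forms} gives \eqref{eq:coco} with $\gamma=\Gamma_n$.
	This constant is attained by \cref{ex:l1}.
	The lower bound follows from $f=\dual{x^\star}{\cdot}^n/n!$, where $x^\star$ is a norming functional of a unit vector $h$.

	In (b), one implication is \cref{thm:bh}.
	Suppose that the norm of $X$ is not induced by an inner product.
	Then the parallelogram identity fails on a two-dimensional subspace of $X^\star$.
	By duality, there is a quotient map $Q \colon X \to Y$ onto a space $Y$ as in \cref{lem:plane}.
	Let $A$, $h$, $w$ be given by that lemma.
	For $\delta>0$, we choose preimages $\tilde h,\tilde w \in X$ of $h,w$ with norm at most $1+\delta$.
	The function $f(z) := A[(Qz)^n]/n!$ is $n$-convex, and $f^{(n-1)}$ is $\norm{A}$-Lipschitz.
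	We apply \eqref{eq:coco} at $x=0$, $y=\tilde h$ and test with $\tilde w$.
	Due to \eqref{eq:poly}, this yields
	\begin{equation*}
		A[h^{n-1},w]^2 \le \gamma_n(X)(1+\delta)^n\norm{A}\,A[h^n].
	\end{equation*}
	Letting $\delta \searrow 0$ shows $\gamma_n(X)>1$.

	For (c), we repeat \eqref{eq:cs} with \cref{lem:banach_forms} in place of \eqref{eq:forms}.
\end{proof}

\begin{remark}\leavevmode
	\begin{enumerate}
		\item
			For $n=2$, \cref{lem:banach_forms} is the Cauchy--Schwarz inequality for a semidefinite bilinear form.
			Part (a) then gives \eqref{eq:classical1} on open and convex subsets of Banach spaces, which was asked for in \cite[Remark~3.2]{WW}.
			This case is elementary and we claim no priority for it.
			Part (b) shows that $n=2$ is the only order in which the constant does not depend on the norm.
		\item
			We do not know the optimal constant in (c), even for $O=X$.
			Our method also leaves open whether \cref{cor:wells} holds for $n=3$, that is, for functions with a Lipschitz Hessian.
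	\end{enumerate}
\end{remark}

\begin{thebibliography}{99}
\bibitem[Baillon and Haddad, 1977]{BH}
Baillon, J.-B.; Haddad, G. (1977).
Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement monotones.
\emph{Israel J. Math.} 26, 137--150.

\bibitem[Banach, 1938]{Banach}
Banach, S. (1938).
\"Uber homogene Polynome in $(L^2)$.
\emph{Studia Math.} 7, 36--44.

\bibitem[Bauschke and Combettes, 2010]{BC}
Bauschke, H. H.; Combettes, P. L. (2010).
The Baillon--Haddad theorem revisited.
\emph{J. Convex Anal.} 17, 781--787.

\bibitem[Ben\'itez and Sarantopoulos, 1993]{BS}
Ben\'itez, C.; Sarantopoulos, Y. (1993).
Characterization of real inner product spaces by means of symmetric bilinear forms.
\emph{J. Math. Anal. Appl.} 180, 207--220.

\bibitem[van der Corput and Schaake, 1935]{CS}
van der Corput, J. G.; Schaake, G. (1935).
Ungleichungen f\"ur Polynome und trigonometrische Polynome.
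\emph{Compositio Math.} 2, 321--361.

\bibitem[Drori, 2018]{Drori}
Drori, Y. (2018).
On the properties of convex functions over open sets.
arXiv:1812.02419.

\bibitem[Harris, 1997]{Harris}
Harris, L. A. (1997).
A Bernstein--Markov theorem for normed spaces.
\emph{J. Math. Anal. Appl.} 208, 476--486.

\bibitem[Johanis, 2014]{Johanis}
Johanis, M. (2014).
A quantitative version of the converse Taylor theorem: $C^{k,\omega}$-smoothness.
\emph{Colloq. Math.} 136, 57--64.

\bibitem[Nesterov, 2021]{Nesterov}
Nesterov, Y. (2021).
Implementable tensor methods in unconstrained convex optimization.
\emph{Math. Program.} 186, 157--183.

\bibitem[P\'erez-Aros and Vilches, 2019]{PV}
P\'erez-Aros, P.; Vilches, E. (2019).
An enhanced Baillon--Haddad theorem for convex functions on convex sets.
arXiv:1904.04885.

\bibitem[Popoviciu, 1944]{Popoviciu}
Popoviciu, T. (1944).
\emph{Les fonctions convexes}.
Hermann, Paris.

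\bibitem[Wachsmuth and Wachsmuth, 2022]{WW}
Wachsmuth, D.; Wachsmuth, G. (2022).
A simple proof of the Baillon--Haddad theorem on open subsets of Hilbert spaces.
arXiv:2204.00282.

\bibitem[Wells, 1973]{Wells}
Wells, J. C. (1973).
Differentiable functions on Banach spaces with Lipschitz derivatives.
\emph{J. Differential Geom.} 8, 135--152.
\end{thebibliography}

\end{document}
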